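\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[utf8]{inputenc}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\jz}{\langle z\rangle}
\newcommand{\dist}{\operatorname{dist}}

\title[Tangencies and exact relaxations]{Tangencies and exact sum of squares relaxations in semi-algebraic optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $f$ be a real polynomial of degree at most $d$ in $n$ variables, where $d\ge2$. Put $\theta=1+\|x\|^2+t^2$ and let $k\ge 7(n+1)d$. We prove that, for generic $a\in\R^n$, a number $\lambda$ is a lower bound of $f$ on $\R^n$ if and only if
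$$\theta^k(f-\lambda)+c\,\theta^{k-1}+\theta^{2k}\|x-a+t\nabla f(x)\|^2$$
is a sum of squares for some constant $c$. Thus one semidefinite program, whose size depends only on $n$ and $d$, gives the infimum of $f$ exactly, whether or not the infimum is attained. The linear dependence of $k$ on $n$ is optimal. We extend the result to the minimization of a lower semi-continuous semi-algebraic function on a closed semi-algebraic set, with no compactness or qualification condition. The optimal value and the least tangency value at infinity are the values of programs of this kind, and one more program decides whether an optimal solution exists.
\end{abstract}

\maketitle

\section{Introduction}

A polynomial that is bounded from below need not have a minimizer. This is a basic obstacle for methods that compute optimal values from optimality conditions.

In 2001, Lasserre~\cite{Lasserre} introduced sum of squares relaxations for polynomial optimization on compact sets. In 2006, Nie, Demmel and Sturmfels~\cite{NDS} treated unconstrained problems by adding the equations $\nabla f=0$. In 2013, Nie~\cite{Nie} proved that relaxations of this type are exact at a finite order, also under nonsingular constraints. These results require the infimum to be attained.

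For unattained infima, Schweighofer~\cite{Schweighofer} used gradient tentacles, H\`a and Ph\d{a}m~\cite{HP08,HP09} used the tangency variety, and Greuet, Guo, Safey El Din and Zhi~\cite{GGSZ} used polar varieties. Jibetean and Laurent~\cite{JL} and Mai, Lasserre and Magron~\cite{MLM} perturbed the objective function. In these approaches the optimal value is obtained as a limit. In 2023, Huang, Nie and Yuan~\cite{HNY} obtained finite convergence on unbounded sets, under optimality conditions at all minimizers, including those at infinity.

Good bounds on the order of exactness have needed further hypotheses. Hua and Qu~\cite{HQ} gave a bound in terms of the degrees, for equations that define a finite variety with no points at infinity. The recent bounds in~\cite{Quant} assume an Archimedean description and nondegenerate minimizers, and they depend on quantitative features of the data.

On the geometric side, Ph\d{a}m~\cite{Pham} and then Lee, Lee and Ph\d{a}m~\cite{LLP} showed that, under a qualification condition, finitely many critical values and tangency values at infinity determine the optimal value. The same numbers decide boundedness from below, coercivity and the existence of optimal solutions. This leads to the question studied here. Can one write down, directly from the data, a convex program that gives this information exactly for every problem, at an order known in advance?

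\subsection*{Contributions}
We answer the question affirmatively. For a polynomial $f$ of degree at most $d$ on $\R^n$, where $d\ge2$, we prove that
\begin{equation}\label{Main}
\inf_{\R^n}f=\sup_{\lambda,c\in\R}\big\{\lambda \ \big|\ \theta^k(f-\lambda)+c\,\theta^{k-1}+\theta^{2k}\|x-a+t\nabla f\|^2\in\Sigma\big\}
\end{equation}
for generic $a\in\R^n$ and all $k\ge7(n+1)d$. Here $\theta=1+\|x\|^2+t^2$, and $\Sigma$ is the cone of sums of squares in $\R[x,t]$. The supremum is attained when it is finite. For every $a$ and every $k\ge1$, the right-hand side is a lower bound of $f$.

More generally, let $S=\{Q=0\}\subset\R^n$, where $Q$ is a nonnegative polynomial of degree at most $d$. Every problem considered in~\cite{LLP} can be put in this form after adding variables. We show that each of the following numbers is the value of a program like~\eqref{Main}, in $O(n)$ variables and of order $O(nd)$:
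\begin{itemize}
\item the optimal value $\inf_S f$;
\item the lower limit of $f$ at infinity on $S$, which decides coercivity; and
\item the squared distance from a generic point to the set of optimal solutions, which is finite exactly when an optimal solution exists.
\end{itemize}
The third program takes the optimal value as an input. The set $S$ may be unbounded, singular or empty. We also show that~\eqref{Main} fails for some quartics when $n$ is odd and $k\le(n-9)/4$.

To our knowledge, no explicit sum of squares hierarchy was known to be exact at a finite order for every polynomial, even without a bound on the order. Our programs have size $d^{O(n)}$. Symbolic algorithms of that complexity are well known~\cite{BPR}; what is new is the exact convex formulation and its linear order.

The proof rests on one observation. A tangency curve with a generic centre is a \emph{generic fibre} of a polynomial map. By the Sard theorem at infinity~\cite{KOS,Jelonek}, its Jacobian minors cannot decay quickly. As a consequence, interpolation and division on the curve cost only $O(nd)$ in degree, however degenerate $f$ is.

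Several ingredients are classical. The denominators $\theta^k$ come from Reznick~\cite{Reznick} and Putinar and Vasilescu~\cite{PV}. The interpolation formula is Kronecker's, whose use for degree bounds is familiar from work such as~\cite{BY}. The use of Skoda's theorem for degree bounds goes back to Brownawell~\cite{Brownawell}. Uniform degree bounds on curves, with an unknown sum of squares as multiplier, were proved by Blekherman, Smith and Velasco~\cite{BSV}. Here the multiplier is fixed, so that the condition is linear in $\lambda$.

Section~\ref{S2} fixes notation and states the results that we quote. Section~\ref{S3} constructs the tangency curves. Section~\ref{S4} proves the representation theorem for generic fibres. Section~\ref{S5} applies it to optimization, and Section~\ref{S6} contains examples, including the lower bound on the order.

\section{Preliminaries}\label{S2}

We write $\|\cdot\|$ for the Euclidean norm on $\R^N$ and the Hermitian norm on $\C^N$, and put $\jz:=(1+\|z\|^2)^{1/2}$. The infimum of the empty set is $+\infty$ and its supremum is $-\infty$. For a function $u$ on a set $X\subset\R^N$, let
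$$\lambda_\infty(u,X):=\lim_{R\to+\infty}\ \inf\{u(z)\mid z\in X,\ \|z\|\ge R\}\in[-\infty,+\infty].$$
Thus $u$ is coercive on $X$ if and only if $\lambda_\infty(u,X)=+\infty$. Under the qualification condition of~\cite{LLP}, this number is the least tangency value at infinity~\cite[Lemma~3.11]{LLP}.

A statement holds for \emph{generic} parameters if it holds outside a proper algebraic subset of the parameter space. This subset may depend on the data of the problem. The letter $C$ denotes positive constants that may change from line to line.

\subsection{Sums of squares}
For a vector $z$ of variables, $\Sigma$ denotes the cone of sums of squares in $\R[z]$, and $\theta$ denotes the polynomial $1+\sum_i z_i^2$.

\begin{definition}
Let $u\in\R[z]$, $F=(F_1,\dots,F_p)\in\R[z]^p$ and $k\ge1$. A real number $\lambda$ is \emph{$k$-feasible} for $(u,F)$ if there is $c\in\R$ such that
$$W_k:=\theta^k(u-\lambda)+c\,\theta^{k-1}+\theta^{2k}\sum_{i=1}^pF_i^2\ \in\ \Sigma.$$
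We denote by $\rho_k(u,F)$ the supremum of the $k$-feasible numbers.
\end{definition}

By the Gram matrix description of $\Sigma$, the number $\rho_k(u,F)$ is the value of a semidefinite program. Any number smaller than a $k$-feasible number is $k$-feasible. We write $V(F)$ for the set of real zeros of $F$.

\begin{lemma}\label{Weak}
For all $k\ge1$ we have $\rho_k(u,F)\le\rho_{k+1}(u,F)\le\lambda_\infty(u,V(F))$.
\end{lemma}

\begin{proof}
The first inequality follows from $W_{k+1}=\theta W_k+\theta^{2k+1}(\theta-1)\sum_iF_i^2$. If $W_k\in\Sigma$, then $u\ge\lambda-c/\theta$ on $V(F)$, which gives the second.
\end{proof}

\begin{lemma}\label{Absorb}
If $h\in\R[z]$ has degree at most $2m$, then $h+c\,\theta^m\in\Sigma$ for all large $c$.
\end{lemma}

\begin{proof}
In the basis of monomials of degree at most $m$, the polynomial $\theta^m$ has a diagonal positive definite Gram matrix, and $h$ has a symmetric Gram matrix.
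\end{proof}

\subsection{Semi-algebraic geometry}
The next lemma reduces the problems of~\cite{LLP} to polynomial problems with one equation.

\begin{lemma}\label{Lift}
Let $f\colon\R^n\to\R\cup\{+\infty\}$ be lower semi-continuous and semi-algebraic. Let $S\subset\R^n$ be a closed semi-algebraic set on which $f$ is not identically $+\infty$. Then there is a nonnegative polynomial $Q(x,y,w)$, with $y\in\R$, whose real zero set $Z$ satisfies
$$\inf_Sf=\inf_Zy\qquad\text{and}\qquad\lambda_\infty(f,S)=\lambda_\infty(y,Z).$$
One of the two infima is attained if and only if the other is.
\end{lemma}

\begin{proof}
The set $A=\{(x,y)\mid x\in S,\ f(x)\le y\}$ is closed and semi-algebraic. By~\cite[Theorem~2.7.2]{BCR}, it is a finite union of sets $\{g_{i1}\ge0,\dots,g_{im}\ge0\}$ with polynomials $g_{ij}$. Put
$$Q=\prod_i\sum_{j=1}^m\big(g_{ij}(x,y)-w_j^2\big)^2.$$
The projection $Z\to A$ is surjective and proper. Surjectivity gives the assertions on the infima and the inequality $\lambda_\infty(y,Z)\le\lambda_\infty(f,S)$. Since $f$ is bounded from below on bounded sets, a sequence in $Z$ that tends to infinity with $y$ bounded from above has $\|x\|\to\infty$. This gives the reverse inequality.
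\end{proof}

We use three standard facts about complex algebraic sets, where the degree of a set is the sum of the degrees of its irreducible components; see~\cite{Heintz}. A set defined by equations of degrees $d_1,\dots,d_m\ge1$ has degree at most $d_1\cdots d_m$. Passing to the closure of the image under a linear map does not increase the degree. A proper algebraic subset of degree at most $e$ lies in the zero set of a nonzero polynomial of degree at most $e$. We also use the fact that a polynomial has finitely many critical values on a nonsingular algebraic set.

\subsection{Generalized critical values and division}
For a complex $p\times N$ matrix $A$ with $p\le N$, let $\nu(A)$ be the least of its $p$ singular values. For a polynomial map $\Phi\colon\C^N\to\C^p$, the set $K(\Phi)$ of \emph{generalized critical values} consists of the points $a$ for which there is a sequence $z^{(l)}\in\C^N$ with
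$$\Phi(z^{(l)})\to a\qquad\text{and}\qquad\langle z^{(l)}\rangle\,\nu\big(\Phi'(z^{(l)})\big)\to0.$$

\begin{theorem}[\cite{KOS,Jelonek}]\label{Sard}
The set $K(\Phi)$ is contained in a proper algebraic subset of $\C^p$. In particular, a generic $a\in\R^p$ does not belong to $K(\Phi)$.
\end{theorem}

\begin{theorem}[{Skoda~\cite[Th\'eor\`eme~1]{Skoda}}]\label{Skoda}
Let $F=(F_1,\dots,F_p)\not\equiv0$ and $g$ be entire on $\C^N$, and let $\psi$ be plurisubharmonic. Let $\alpha>1$ and $q=\min\{N,p-1\}$. If
$$\int_{\C^N}|g|^2\,\|F\|^{-2\alpha q-2}e^{-\psi}<\infty,$$
then $g=\sum_iA_iF_i$ with entire functions $A_i$ satisfying
$$\int_{\C^N}|A_i|^2\,\|F\|^{-2\alpha q}e^{-\psi}<\infty.$$
\end{theorem}

\section{Tangencies}\label{S3}

In this section $f,Q\in\R[x_1,\dots,x_n]$ have degree at most $d$, where $d\ge2$. We assume that $Q\ge0$ on $\R^n$ and put $S=V(Q)$. We express each quantity of interest as a lower limit at infinity along a fibre of a polynomial map $\R^{p+1}\to\R^p$.

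\begin{definition}
For $a\in\R^n$, let
$$F^{\rm tan}(x,t):=x+t\nabla f(x)-a.$$
\end{definition}

Away from the critical points of $f$, the set $V(F^{\rm tan})$ projects onto the tangency variety of $f$ with centre $a$. Keeping the multiplier $t$ as a variable has the effect that an attained minimum is also approached at infinity.

\begin{lemma}\label{Tan}
For every $a\in\R^n$ we have $\lambda_\infty(f,V(F^{\rm tan}))=\inf_{\R^n}f$.
\end{lemma}

\begin{proof}
The inequality $\ge$ is clear. Suppose first that $f$ is bounded from below. For $t>0$, let $x(t)$ minimize $tf(x)+\frac12\|x-a\|^2$. Then $(x(t),t)\in V(F^{\rm tan})$, and
$$f(x(t))\le f(y)+\frac{\|y-a\|^2}{2t}\quad\text{for all }y\in\R^n.$$
Hence $f(x(t))\to\inf f$ as $t\to+\infty$.

Suppose next that $\inf f=-\infty$. Let $x_r$ minimize $f$ on the ball $\|x-a\|\le r$. Then $f(x_r)\to-\infty$, and so $\|x_r\|\to\infty$. Since $f$ has finitely many critical values, $\nabla f(x_r)\ne0$ for large $r$. Thus $x_r$ lies on the boundary of the ball, and $\nabla f(x_r)=-\mu_r(x_r-a)$ with $\mu_r\ne0$. The points $(x_r,1/\mu_r)$ belong to $V(F^{\rm tan})$.
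\end{proof}

To handle constraints, we minimize a penalized function on large spheres. The penalty parameter must be a very high power of the radius. As is usual in real algebraic geometry, we obtain this power from a chain of auxiliary variables.

\begin{definition}\label{DefInf}
Let $\ell\ge0$, $a\in\R^n$ and $b=(b_0,\dots,b_\ell)\in\R^{\ell+1}$ with $b_0>0$. In the variables $(x,\mu,t_0,\dots,t_\ell)$, put $u^\infty:=f+t_\ell^2Q$, and let $F^\infty$ be the map with the $n+\ell+1$ components
\begin{gather*}
t_0^2\big(\nabla f(x)+t_\ell^2\nabla Q(x)\big)+\mu x-a,\qquad \|x\|^2-t_0^2-b_0,\\
t_i-t_{i-1}^d-b_i\quad(1\le i\le\ell).
\end{gather*}
\end{definition}

\begin{lemma}\label{Inf}
We have $\lambda_\infty(u^\infty,V(F^\infty))\le\lambda_\infty(f,S)$, with equality if $\ell\ge n+3$.
\end{lemma}

\begin{proof}
For $r>0$ and $s\ge0$, put
$$m(r,s):=\min_{\|x\|^2=r}(f+sQ),\qquad m(r):=\inf\{f(x)\mid x\in S,\ \|x\|^2=r\}.$$
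The function $m(r,\cdot)$ is continuous and nondecreasing. By compactness of the sphere, it tends to $m(r)\in\R\cup\{+\infty\}$ as $s\to+\infty$.

On $V(F^\infty)$, the variable $t_0$ determines $t_1,\dots,t_\ell$. Write $r(t_0)=t_0^2+b_0$ and $s(t_0)=t_\ell^2$. Then
\begin{equation}\label{Growth}
s(t_0)/r(t_0)^{d^\ell}\to1\quad\text{as }|t_0|\to\infty.
\end{equation}
The points of $V(F^\infty)$ with bounded $t_0$ form a bounded set, because $x$ and $\mu x$ are then bounded and $\|x\|^2\ge b_0>0$. At every point of $V(F^\infty)$ we have $u^\infty\ge m(r(t_0),s(t_0))$. Conversely, for $t_0\ne0$, minimize $t_0^2(f+s(t_0)Q)-\langle a,x\rangle$ on the sphere $\|x\|^2=r(t_0)$. The Lagrange condition gives a point of $V(F^\infty)$ at which
$$u^\infty\le m(r(t_0),s(t_0))+2\|a\|\sqrt{r(t_0)}/t_0^2.$$
Consequently
\begin{equation}\label{Penalty}
\lambda_\infty(u^\infty,V(F^\infty))=\liminf_{|t_0|\to\infty}m(r(t_0),s(t_0))\le\liminf_{r\to\infty}m(r)=\lambda_\infty(f,S).
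\end{equation}

Now let $\ell\ge n+3$. Consider the complex algebraic set in the variables $(x,\mu,r,s,y)$ given by
$$\nabla f+s\nabla Q=\mu x,\qquad\sum_ix_i^2=r,\qquad f+sQ=y.$$
Its degree is at most $e:=2(d+1)d^n<d^{n+3}$. For fixed $r\ne0$ and $s$, the coordinate $y$ is a critical value of $f+sQ$ on a nonsingular quadric, so it takes finitely many values. The projection to the $(r,s,y)$-space is therefore not dense. Hence there is a nonzero polynomial $P$ of degree at most $e$ such that $P(r,s,m(r,s))=0$ for all $r>0$ and $s\ge0$.

Let $\lambda<\lambda_\infty(f,S)$ be a real number with $P(\cdot,\cdot,\lambda)\not\equiv0$. The last condition excludes only finitely many numbers. For large $r$ we have $m(r)>\lambda$, and by Cauchy's bound every root $s$ of $P(r,s,\lambda)$ satisfies $|s|\le Cr^e$. Suppose that $m(r,s)\le\lambda$ for such an $r$. Then $m(r,s')=\lambda$ for some $s'\ge s$, and so $s\le Cr^e$. By~\eqref{Growth}, it follows that $m(r(t_0),s(t_0))>\lambda$ for large $|t_0|$. Thus equality holds in~\eqref{Penalty}.
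\end{proof}

\begin{definition}\label{DefDist}
For $a\in\R^n$, let
$$F^{\rm dist}(x,t):=x+t^2\nabla Q(x)-a,\qquad u^{\rm dist}(x,t):=2t^2Q(x)+\|x-a\|^2.$$
\end{definition}

\begin{lemma}\label{Dist}
For every $a$ we have $\lambda_\infty(u^{\rm dist},V(F^{\rm dist}))=\dist(a,S)^2$.
\end{lemma}

\begin{proof}
For each $t$, the function $u^{\rm dist}(\cdot,t)$ has a minimizer $x(t)$. Then $(x(t),t)\in V(F^{\rm dist})$, and the minimum is at most $\dist(a,S)^2$. This proves $\le$.

Conversely, take a sequence in $V(F^{\rm dist})$ that tends to infinity and along which $u^{\rm dist}$ has a finite limit. Then $x$ is bounded, so $|t|\to\infty$ and $Q(x)\to0$. Every cluster point of $x$ lies in $S$. Hence the limit is at least $\dist(a,S)^2$.
\end{proof}

\section{Sums of squares along a generic fibre}\label{S4}

Throughout this section, $z=(z_0,\dots,z_p)$ with $p\ge1$, and $\Phi=(\Phi_1,\dots,\Phi_p)$ is a real polynomial map whose components have degree at most $D$, where $D\ge2$. We fix $a\in\R^p\setminus K(\Phi)$ and put
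$$F:=\Phi-a,\qquad Y:=\{z\in\C^{p+1}\mid F(z)=0\},\qquad E:=pD.$$
Our goal is the following result.

\begin{theorem}\label{Core}
Let $u\in\R[z]$ have degree at most $D$, and let $k\ge7(p+1)D$. If $u\ge\lambda$ on $V(F)$ outside a bounded set, then $\lambda$ is $k$-feasible for $(u,F)$. Consequently,
$$\rho_k(u,F)=\lambda_\infty(u,V(F)).$$
\end{theorem}

Let $J_i$ be the minor of $F'$ obtained by deleting the column of $z_i$. By the Cauchy--Binet formula, $\sum_i|J_i|^2\ge\nu(F')^{2p}$. Since $a\notin K(\Phi)$, there is $\delta>0$ such that
\begin{equation}\label{Jac}
\sum_{i=0}^p|J_i(z)|^2\ge\delta\jz^{-2p}\quad\text{whenever }z\in\C^{p+1}\text{ and }\|F(z)\|<\delta.
\end{equation}
In particular, $Y$ is a nonsingular curve or is empty. Inequality~\eqref{Jac} is the only consequence of genericity that we use.

\begin{lemma}[division]\label{Division}
If $g\in\R[z]$ has degree at most $e$ and vanishes on $Y$, then $g=\sum_iA_iF_i$ with $A_i\in\R[z]$ of degree at most $e+E$.
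\end{lemma}

\begin{proof}
By the Nullstellensatz, there is an integer $b\ge1$ such that $g^b$ lies in the ideal generated by the $F_i$. Hence $|g|^b\le C\|F\|\jz^{B}$ for some $B\ge1$. With $\gamma=\min\{1/b,1/B\}$ we get
\begin{equation}\label{Gain}
|g|^2=|g|^{2-\gamma b}\,|g|^{\gamma b}\le C\|F\|^\gamma\jz^{2e+1}.
\end{equation}
We need no estimate for $b$ or $B$; it matters only that $\gamma>0$.

We apply Theorem~\ref{Skoda} with $q=p-1$ and $e^{-\psi}=\jz^{-2M}$, where $M=e+p+2$. Choose $\alpha>1$ so that $\varepsilon:=2(\alpha-1)q<\min\{\gamma,2/D\}$. We must show that
$$I:=|g|^2\|F\|^{-2p-\varepsilon}\jz^{-2M}$$
is integrable. On $\{\|F\|\ge\delta\}$ we have $I\le C\jz^{-2p-4}$, which is integrable on $\C^{p+1}$. On $\{\|F\|<\delta\}$, inequalities~\eqref{Jac} and~\eqref{Gain} give
$$I\le C\sum_{i=0}^p|J_i|^2\,\|F\|^{-2p+\gamma-\varepsilon}\,(1+|z_i|^2)^{-3/2}.$$
The map $z\mapsto(z_i,F(z))$ has real Jacobian $|J_i|^2$. By B\'ezout's theorem, each of its fibres has at most $D^p$ points with $J_i\ne0$. So the integral of the $i$th term over $\{\|F\|<\delta\}$ is at most
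$$D^p\int_{\C}(1+|\zeta|^2)^{-3/2}\int_{\{y\in\C^p:\ \|y\|<\delta\}}\|y\|^{-2p+\gamma-\varepsilon},$$
which is finite.

We obtain $g=\sum_iA_iF_i$ with entire $A_i$. Since $\|F\|\le C\jz^D$,
$$\int_{\C^{p+1}}|A_i|^2\jz^{-2L}<\infty,\qquad L:=D(p-1)+D\varepsilon/2+M.$$
Monomials are orthogonal on every ball centred at the origin for this weight. Hence every monomial in the Taylor series of $A_i$ has finite weighted norm, which means that its degree is less than $L-p-1$. As $L-p-1<e+D(p-1)+2\le e+E$, each $A_i$ is a polynomial of degree at most $e+E$. Finally, replace the coefficients of the $A_i$ by their real parts.
\end{proof}

Suppose now that $Y\ne\emptyset$. The projective closure of $Y$ has finitely many points at infinity, and some real linear form vanishes at none of them. After a real orthogonal change of variables, which preserves $\theta$, degrees and $K(\Phi)$, we may assume that this form is $z_0$. Then
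\begin{equation}\label{Noether}
\|z\|\le C(1+|z_0|)\quad\text{on }Y.
\end{equation}
For large $R$, the projection of $Y_R:=Y\cap\{|z_0|>R\}$ to $\{|z_0|>R\}$ is a finite covering. Each connected component of $Y_R$ is a punctured disc with a coordinate $\tau$, in which
$$z_0=\tau^{-\kappa},\qquad z=\tau^{-\kappa}(v+O(\tau))$$
for some integer $\kappa\ge1$ and some vector $v$ with $v_0=1$. We call these components the \emph{branches}. Along a branch, the tangent direction tends to the direction of $v$. The vector $((-1)^iJ_i)_i$ spans the tangent line, so~\eqref{Jac} gives, for large $R$,
\begin{equation}\label{Jzero}
|J_0|^{-1}\le C|z_0|^p\quad\text{on }Y_R.
\end{equation}
In what follows, $O(\cdot)$ refers to $|z_0|\to\infty$.

\begin{lemma}[interpolation]\label{Interpolation}
Let $\varphi$ be holomorphic on $Y_R$, with $\varphi(\bar z)=\overline{\varphi(z)}$ and $\varphi=O(|z_0|^m)$ for an integer $m\ge0$. Then there is $P\in\R[z]$ of degree at most $m+E$ such that
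$$P-\varphi=O(|z_0|^E)\quad\text{on }Y_R.$$
If $\varphi$ is the restriction of a polynomial, then one can choose $P$ to agree with that polynomial on $Y$.
\end{lemma}

\begin{proof}
Write $z=(z_0,z')$. For $w\in\C^p$ and $1\le i,j\le p$, put
$$M_{ij}(z_0,z',w):=\int_0^1\frac{\partial F_i}{\partial z_j}\big(z_0,w+s(z'-w)\big)\,ds,\qquad\Delta:=\det(M_{ij}).$$
Then $F(z_0,z')-F(z_0,w)=(M_{ij})(z'-w)$. Therefore $\Delta(z_0,z',w)=0$ if $(z_0,z')$ and $(z_0,w)$ are distinct points of $Y$, while $\Delta(z_0,w,w)=J_0(z_0,w)$. The real polynomial $\Delta$ has degree at most $E-p$. Write
$$\Delta=\sum_{|\beta|\le E-p}\Delta_\beta(z_0,w)\,z'^\beta,\qquad\deg\Delta_\beta\le E-p-|\beta|.$$
For $|z_0|>R$ define
$$c_\beta(z_0):=\sum_{w:\ (z_0,w)\in Y}\frac{\varphi\,\Delta_\beta}{J_0}(z_0,w).$$
These functions are holomorphic and commute with conjugation. By the properties of $\Delta$,
$$\varphi(z)=\sum_\beta c_\beta(z_0)\,z'^\beta\quad\text{on }Y_R.$$
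By~\eqref{Noether} and~\eqref{Jzero}, we have $c_\beta=O(|z_0|^{m+E-|\beta|})$. Let $c_\beta^+$ be the polynomial part of the Laurent series of $c_\beta$, and put $P=\sum_\beta c_\beta^+(z_0)z'^\beta$. This is a real polynomial of degree at most $m+E$. Since $c_\beta-c_\beta^+=O(|z_0|^{-1})$ and $|\beta|\le E$, the first assertion follows.

Now let $\varphi$ be a polynomial. The form $dz_0/J_0$ extends to a holomorphic $1$-form $\omega$ on $Y$, given by $(-1)^idz_i/J_i$ wherever $J_i\ne0$. For $R'>R$ and every integer $l\ge0$,
$$\int_{|z_0|=R'}z_0^l\,c_\beta(z_0)\,dz_0=\int_{Y\cap\{|z_0|=R'\}}z_0^l\,\varphi\,\Delta_\beta\,\omega=0$$
by Stokes' theorem on the compact surface $Y\cap\{|z_0|\le R'\}$. Thus $c_\beta=c_\beta^+$, and $P=\varphi$ on $Y_R$. Every component of $Y$ meets $Y_R$, so $P=\varphi$ on $Y$.
\end{proof}

\begin{lemma}\label{Local}
Let $U\in\R[z]$ have degree at most $2m$ and be nonnegative on $V(F)$ outside a bounded set. For large $R$, there are holomorphic functions $\varphi_1,\varphi_2$ on $Y_R$ that commute with conjugation and satisfy
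$$U=\varphi_1^2+\varphi_2^2,\qquad\varphi_1,\varphi_2=O(|z_0|^m).$$
\end{lemma}

\begin{proof}
Conjugation permutes the branches. On a pair of distinct conjugate branches, put
$$\varphi_1=\tfrac12\big(z_0^m+Uz_0^{-m}\big),\qquad\varphi_2=\pm\tfrac{\sqrt{-1}}2\big(z_0^m-Uz_0^{-m}\big),$$
with opposite signs on the two branches.

On an invariant branch, conjugation has the form $\tau\mapsto\zeta\bar\tau$ with $\zeta^\kappa=1$. After rotating $\tau$, it becomes $\tau\mapsto\bar\tau$. Small nonzero real values of $\tau$, of both signs, then give points of $V(F)$ of large norm. So the Laurent series $U(\tau)$ has real coefficients, and it is either zero or has even order and a positive leading coefficient. For large $R$ it has a square root $\varphi_1$ with real coefficients. Put $\varphi_2=0$ on this branch.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Core}]
Put
$$j:=2E+D+2,\qquad m:=j+D,\qquad U:=\theta^j(u-\lambda).$$
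Then $\deg U\le2m$. We first find real polynomials $s_1,s_2,h$ such that
\begin{equation}\label{OnY}
U=s_1^2+s_2^2+h\ \text{ on }Y,\qquad\deg s_i\le m+E,\qquad\deg h\le2j-2.
\end{equation}
If $Y$ is empty, take them to be zero. Otherwise, take $\varphi_1,\varphi_2$ from Lemma~\ref{Local}. Lemma~\ref{Interpolation} gives $s_i$ of degree at most $m+E$ with $s_i-\varphi_i=O(|z_0|^E)$. Since $m\ge E$,
$$U-s_1^2-s_2^2=O(|z_0|^{m+E})\quad\text{on }Y_R.$$
By the second part of Lemma~\ref{Interpolation}, this polynomial agrees on $Y$ with a real polynomial $h$ of degree at most $m+2E=2j-2$. This proves~\eqref{OnY}.

The polynomial $U-s_1^2-s_2^2-h$ vanishes on $Y$ and has degree at most $2m+2E$. By Lemma~\ref{Division},
$$U=s_1^2+s_2^2+h+\sum_iA_iF_i,\qquad\deg A_i\le2m+3E=7E+4D+4.$$
Since $D\ge2$ and $k\ge7E+7D$, we have $\deg A_i\le k-1$ and $j\le k$. Multiplying by $\theta^{k-j}$ and completing squares, we obtain
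\begin{align*}
\theta^k(u-\lambda)+\theta^{2k}\sum_iF_i^2
={}&\theta^{k-j}(s_1^2+s_2^2)+\sum_i\big(\theta^{k-j}F_i+\tfrac12A_i\big)^2\\
&+\big(\theta^{2k}-\theta^{2k-2j}\big)\sum_iF_i^2+\Big(\theta^{k-j}h-\tfrac14\sum_iA_i^2\Big).
\end{align*}
The first three terms on the right belong to $\Sigma$. The last has degree at most $2k-2$. By Lemma~\ref{Absorb}, it becomes a sum of squares after adding $c\,\theta^{k-1}$ with $c$ large. Thus $\lambda$ is $k$-feasible.

This applies to every real $\lambda<\lambda_\infty(u,V(F))$. Together with Lemma~\ref{Weak}, it gives the last assertion.
\end{proof}

\section{Results}\label{S5}

Let $f,Q\in\R[x_1,\dots,x_n]$ have degree at most $d$, where $d\ge2$, and assume that $Q\ge0$. We study the problem
\begin{equation}\label{P}
f_*:=\inf\{f(x)\mid x\in S\},\qquad S=V(Q).\tag{P}
\end{equation}
Constraints $h_j=0$ and $g_i\ge0$ are covered by $Q=\sum_jh_j^2+\sum_i(g_i-w_i^2)^2$ with slack variables $w_i$. Lower semi-continuous semi-algebraic objectives on closed semi-algebraic sets are covered by Lemma~\ref{Lift}. In both cases, $n$ and $d$ refer to the reformulated problem.

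\subsection{Unconstrained problems}

\begin{theorem}\label{Free}
For generic $a\in\R^n$, every $k\ge7(n+1)d$ and every $\lambda\in\R$, the following statements are equivalent:
\begin{enumerate}[{\rm(i)}]
\item $f\ge\lambda$ on $\R^n$;
\item $\theta^k(f-\lambda)+c\,\theta^{k-1}+\theta^{2k}\|x-a+t\nabla f\|^2$ is a sum of squares in $\R[x,t]$ for some $c\in\R$.
\end{enumerate}
In particular, \eqref{Main} holds. The implication {\rm(ii)}$\Rightarrow${\rm(i)} holds for all $a$ and all $k\ge1$.
\end{theorem}

\begin{proof}
Lemmas~\ref{Weak} and~\ref{Tan} give (ii)$\Rightarrow$(i). The map $\Phi(x,t)=x+t\nabla f(x)$ has degree at most $d$. By Theorem~\ref{Sard}, a generic $a$ lies outside $K(\Phi)$. Theorem~\ref{Core}, with $p=n$, $D=d$ and $u=f$, then gives (i)$\Rightarrow$(ii).
\end{proof}

\subsection{Coercivity}

\begin{theorem}\label{Coercive}
Let $(u^\infty,F^\infty)$ be as in Definition~\ref{DefInf}, with $\ell=n+3$. For generic $(a,b)$ with $b_0>0$ and every $k\ge7(2n+5)(d+3)$,
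$$\rho_k(u^\infty,F^\infty)=\lambda_\infty(f,S).$$
In particular, $f$ is coercive on $S$ if and only if every real number is $k$-feasible.
\end{theorem}

\begin{proof}
We have $F^\infty=\Phi-(a,b)$, where $\Phi\colon\R^{2n+5}\to\R^{2n+4}$ does not depend on $(a,b)$. Both $\Phi$ and $u^\infty$ have degree at most $d+3$. Apply Theorems~\ref{Sard} and~\ref{Core}, and then Lemma~\ref{Inf}.
\end{proof}

\subsection{Optimal values and boundedness from below}
Regard $f$ and $Q$ as polynomials in $n+1$ variables that do not involve the last one. Let $(u^{\rm opt},F^{\rm opt})$ be the pair that Definition~\ref{DefInf} associates with them, for $\ell=n+4$.

\begin{theorem}\label{Value}
For generic $(a,b)$ with $b_0>0$ and every $k\ge7(2n+7)(d+3)$,
$$\rho_k(u^{\rm opt},F^{\rm opt})=f_*.$$
In particular, $f$ is bounded from below on $S$ if and only if some real number is $k$-feasible. The inequality $\rho_k(u^{\rm opt},F^{\rm opt})\le f_*$ holds for all $k\ge1$ and all $(a,b)$ with $b_0>0$.
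\end{theorem}

\begin{proof}
The zero set of $Q$ in $\R^{n+1}$ is $S\times\R$, and $\lambda_\infty(f,S\times\R)=f_*$. The equality follows from Theorem~\ref{Coercive}. The inequality follows from Lemmas~\ref{Weak} and~\ref{Inf}.
\end{proof}

\subsection{Existence of optimal solutions}
Suppose that $f_*$ is finite, and let $S_*$ be the set of optimal solutions of~\eqref{P}. Let $(u^*,F^*)$ be the pair of Definition~\ref{DefDist} with $Q$ replaced by $Q+(f-f_*)^2$.

\begin{theorem}\label{Existence}
For generic $a\in\R^n$ and every $k\ge14(n+1)(d+1)$,
$$\rho_k(u^*,F^*)=\dist(a,S_*)^2.$$
In particular, \eqref{P} has an optimal solution if and only if $\rho_k(u^*,F^*)<+\infty$.
\end{theorem}

\begin{proof}
The polynomial $Q+(f-f_*)^2$ is nonnegative and has zero set $S_*$. Both $u^*$ and $F^*$ have degree at most $2d+2$. The function $u^*$ depends on $a$, but Theorem~\ref{Core} applies to every $u$ once $a\notin K(\Phi)$. So the claim follows from Theorems~\ref{Sard} and~\ref{Core} and Lemma~\ref{Dist}.
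\end{proof}

\begin{remark}
The polynomial in~\eqref{Main} depends quadratically on the coefficients of $f$. Some nonlinearity is unavoidable. If a semidefinite condition of fixed size, affine in $f$ and in its unknowns jointly, characterized nonnegativity, then the cone of nonnegative polynomials would be a projection of a spectrahedron. Scheiderer~\cite{Scheiderer} showed that this is false already for quartics in three variables.
\end{remark}

\section{Examples}\label{S6}

The first example defeats the basic relaxations. The other two show that the order and the number of auxiliary variables in our programs must grow linearly with $n$.

\begin{example}
On $\R^4$, let
$$f=(x_1x_2-1)^2+x_2^2+\big(x_3^4x_4^2+x_3^2x_4^4-3x_3^2x_4^2+1\big).$$
The last summand is the Motzkin polynomial, so $f-\lambda\notin\Sigma$ for every $\lambda$. The infimum of $f$ is $0$ and is not attained. Every critical point has $x_1=x_2=0$, so the least real critical value is $1$. By Theorem~\ref{Free}, for generic $a$ and $k\ge210$, the program~\eqref{Main} has the value $0$ and attains it.
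\end{example}

\begin{example}[linear order is necessary]
Let $n\ge3$ be odd, and put
$$f=\sum_{i=1}^n(x_i^2-1)^2+\eta\,\sigma(x)^2,\qquad\sigma(x):=x_1+\dots+x_n.$$
We claim that, for sufficiently small $\eta>0$ and every $a\in\R^n$,
$$\rho_k(f,F^{\rm tan})<\inf f\quad\text{whenever }1\le k\le(n-9)/4.$$
In the proof, constants depend only on $n$.

Put $K=(n-1)/2$, $H=\{\pm1\}^n$ and $G=\{0,\pm1\}^n$. By a theorem of Grigoriev~\cite{Grigoriev} and Laurent~\cite{Laurent}, there is a linear functional $L_0$ on the functions on $H$ such that
$$L_0(1)=1,\qquad L_0(\sigma^2)=0,\qquad L_0(q^2)\ge0\ \text{ for }\deg q\le K.$$
Take the convex combination of $L_0$ and the uniform average that gives the latter the weight $1/(2n)$. We obtain real numbers $\omega_v$, $v\in H$, with
$$\sum_{v\in H}\omega_v=1,\qquad\sum_{v\in H}\omega_v\,\sigma(v)^2=\tfrac12.$$
Moreover, the form $q\mapsto\sum_v\omega_vq(v)^2$ is positive definite on the multilinear polynomials of degree at most $K$.

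For fixed $t>0$, the equations $F^{\rm tan}=0$ read
\begin{equation}\label{Cube}
4x_i^3-4x_i+2\eta\,\sigma(x)+(x_i-a_i)/t=0,\qquad i=1,\dots,n.
\end{equation}
Let $\eta$ be small, and let $t$ be large in terms of $a$ and $\eta$. The implicit function theorem gives real solutions $x_v(t)=v+O(\eta)$, one for each $v\in G$. As $t\to\infty$, they converge to $3^n$ distinct critical points $x_v$ of $f$. There are no others, since $\partial f/\partial x_i$ has leading term $4x_i^3$. For $v\in H$ we have $f(x_v)=\eta\,\sigma(v)^2+O(\eta^2)$, and for $v\in G\setminus H$ we have $f(x_v)\ge1-O(\eta)$. As $f$ is coercive and $n$ is odd,
$$\inf f=\eta+O(\eta^2).$$

Define
$$L_t(q):=\sum_{v\in H}\omega_v\,q(x_v(t))+\eta^{3/2}\sum_{v\in G}q(x_v(t)).$$
We check that $L_t(q^2)\ge0$ for $\deg q\le K$. Using~\eqref{Cube}, we may assume that $q$ has degree at most two in each variable, without raising its total degree. Let $q_0$ be the multilinear polynomial that agrees with $q$ on $H$, and let $|\cdot|$ denote the norm of the coefficient vector. For $v\in H$ we have $q(x_v(t))=q_0(v)+O(\eta|q|)$. Therefore
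$$\sum_{v\in H}\omega_v\,q(x_v(t))^2\ge C^{-1}|q_0|^2-C\eta|q_0||q|-C\eta^2|q|^2\ge-C'\eta^2|q|^2.$$
On the other hand, $q$ is determined by its values on $G$, so that
$$\sum_{v\in G}q(x_v(t))^2\ge C^{-1}|q|^2.$$
Hence $L_t(q^2)\ge0$ for small $\eta$.

Let $\lambda$ be $k$-feasible, with $k\le(n-9)/4$. Then $W_k$ is a sum of squares of polynomials of degree at most $2k+4\le K$. It follows that
$$L_t\big(\theta^k(f-\lambda)+c\,\theta^{k-1}\big)\ge0$$
for all large $t$. Dividing by $t^{2k}$ and letting $t\to\infty$, we get
$$\lambda\le\lim_{t\to\infty}\frac{L_t(f)}{L_t(1)}=\frac\eta2+O(\eta^{3/2}).$$
This proves the claim.
\end{example}

\begin{example}[the chain must have linear length]
Let $n\ge3$, $d=4$, $f=0$ and
$$Q=(x_1x_2-1)^2+\sum_{i=2}^{n-1}(x_{i+1}-x_i^2)^2+x_n^2.$$
Then $S=\emptyset$, so $\lambda_\infty(f,S)=+\infty$. Consider the curve $x_1=\tau$, $x_i=\tau^{-2^{i-2}}$ for $i\ge2$. Along it, $Q=\tau^{-2^{n-1}}$ and $\|x\|\sim\tau$ as $\tau\to+\infty$. In the notation of the proof of Lemma~\ref{Inf}, this gives $m(r,s)\le Cs\,r^{-2^{n-2}}$ for large $r$. If $2\ell<n-2$, then \eqref{Growth}, \eqref{Penalty} and Lemma~\ref{Weak} show that $\rho_k(u^\infty,F^\infty)\le0$ for every $k$. Thus Theorem~\ref{Coercive} fails for chains of that length.
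\end{example}

\begin{thebibliography}{99}

\bibitem{BPR} S.~Basu, R.~Pollack and M.-F.~Roy, \emph{Algorithms in Real Algebraic Geometry}, 2nd ed., Springer, 2006.

\bibitem{BY} C.~A.~Berenstein and A.~Yger, Effective Bezout identities in $\mathbb{Q}[z_1,\dots,z_n]$, \emph{Acta Math.} 166 (1991), 69--120.

\bibitem{BSV} G.~Blekherman, G.~G.~Smith and M.~Velasco, Sharp degree bounds for sum-of-squares certificates on projective curves, \emph{J. Math. Pures Appl.} 129 (2019), 61--86.

\bibitem{BCR} J.~Bochnak, M.~Coste and M.-F.~Roy, \emph{Real Algebraic Geometry}, Springer, 1998.

\bibitem{Brownawell} W.~D.~Brownawell, Bounds for the degrees in the Nullstellensatz, \emph{Ann. of Math.} 126 (1987), 577--591.

\bibitem{GGSZ} A.~Greuet, F.~Guo, M.~Safey El Din and L.~Zhi, Global optimization of polynomials restricted to a smooth variety using sums of squares, \emph{J. Symbolic Comput.} 47 (2012), 503--518.

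\bibitem{Grigoriev} D.~Grigoriev, Complexity of Positivstellensatz proofs for the knapsack, \emph{Comput. Complexity} 10 (2001), 139--154.

\bibitem{HP08} H.~V.~H\`a and T.~S.~Ph\d{a}m, Global optimization of polynomials using the truncated tangency variety and sums of squares, \emph{SIAM J. Optim.} 19 (2008), 941--951.

\bibitem{HP09} H.~V.~H\`a and T.~S.~Ph\d{a}m, Solving polynomial optimization problems via the truncated tangency variety and sums of squares, \emph{J. Pure Appl. Algebra} 213 (2009), 2167--2176.

\bibitem{Heintz} J.~Heintz, Definability and fast quantifier elimination in algebraically closed fields, \emph{Theoret. Comput. Sci.} 24 (1983), 239--277.

\bibitem{HQ} Z.~Hua and Z.~Qu, Exactness and effective degree bound of Lasserre's relaxation for polynomial optimization over finite variety, arXiv preprint, 2021.

\bibitem{HNY} L.~Huang, J.~Nie and Y.-X.~Yuan, Homogenization for polynomial optimization with unbounded sets, \emph{Math. Program.} 200 (2023), 105--145.

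\bibitem{Jelonek} Z.~Jelonek, On the generalized critical values of a polynomial mapping, \emph{Manuscripta Math.} 110 (2003), 145--157.

\bibitem{JL} D.~Jibetean and M.~Laurent, Semidefinite approximations for global unconstrained polynomial optimization, \emph{SIAM J. Optim.} 16 (2005), 490--514.

\bibitem{KOS} K.~Kurdyka, P.~Orro and S.~Simon, Semialgebraic Sard theorem for generalized critical values, \emph{J. Differential Geom.} 56 (2000), 67--92.

\bibitem{Lasserre} J.~B.~Lasserre, Global optimization with polynomials and the problem of moments, \emph{SIAM J. Optim.} 11 (2001), 796--817.

\bibitem{Laurent} M.~Laurent, Lower bound for the number of iterations in semidefinite hierarchies for the cut polytope, \emph{Math. Oper. Res.} 28 (2003), 871--883.

\bibitem{LLP} J.~H.~Lee, G.~M.~Lee and T.~S.~Ph\d{a}m, Existence theorems for optimal solutions in semi-algebraic optimization, arXiv preprint, 2023.

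\bibitem{MLM} N.~H.~A.~Mai, J.~B.~Lasserre and V.~Magron, Positivity certificates and polynomial optimization on non-compact semialgebraic sets, \emph{Math. Program.} 194 (2022), 443--485.

\bibitem{Nie} J.~Nie, An exact Jacobian SDP relaxation for polynomial optimization, \emph{Math. Program.} 137 (2013), 225--255.

\bibitem{NDS} J.~Nie, J.~Demmel and B.~Sturmfels, Minimizing polynomials via sum of squares over the gradient ideal, \emph{Math. Program.} 106 (2006), 587--606.

\bibitem{Pham} T.~S.~Ph\d{a}m, Tangencies and polynomial optimization, \emph{Math. Program.} 199 (2023), 1239--1272.

\bibitem{PV} M.~Putinar and F.-H.~Vasilescu, Solving moment problems by dimensional extension, \emph{Ann. of Math.} 149 (1999), 1087--1107.

\bibitem{Quant} Quantitative bounds on the exact relaxation order of the Sum-of-Squares hierarchy, arXiv:2612.20930, 2026.

\bibitem{Reznick} B.~Reznick, Uniform denominators in Hilbert's seventeenth problem, \emph{Math. Z.} 220 (1995), 75--97.

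\bibitem{Scheiderer} C.~Scheiderer, Spectrahedral shadows, \emph{SIAM J. Appl. Algebra Geom.} 2 (2018), 26--44.

\bibitem{Schweighofer} M.~Schweighofer, Global optimization of polynomials using gradient tentacles and sums of squares, \emph{SIAM J. Optim.} 17 (2006), 920--942.

\bibitem{Skoda} H.~Skoda, Application des techniques $L^2$ \`a la th\'eorie des id\'eaux d'une alg\`ebre de fonctions holomorphes avec poids, \emph{Ann. Sci. \'Ecole Norm. Sup.} (4) 5 (1972), 545--579.

\end{thebibliography}

\end{document}
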